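# LSmooth: Sharp Dimension Dependence of Certified Robustness against Semantic Transformations via Lifted Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies additive semantic transformations, such as translation, at a radius independent of the image dimension $n$. It has been unclear what is possible for non-resolvable transformations, whose compositions leave the family. We answer this question for transformations with $m$ parameters and $s$ bounded derivatives. Over all smoothing schemes of bounded distortion, including input-dependent and latent-space ones, the best worst-case radius is $n^{-1/(2\gamma)}$ with

$$\gamma=s\big(\log_q s+2\log_q(1+\log_q s)+O(1)\big),\qquad q=(1-2^{-1/m})^{-1},$$

where the $O(1)$ term is bounded by an absolute constant. Thus a single parameter forces a polynomial loss at every finite smoothness. The rate is attained by lifted randomized smoothing (LSmooth), which draws its noise from compositions of the transformation itself. In contrast, the certificate of an additive surrogate network remains $O(n^{-1/2})$ in the worst case, however large $s$ is. We also show that $n^{-1/2}$ is the order of surrogate error that a certificate can tolerate.

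## 1 Introduction

Rotation, blur and other changes that preserve the content of an image can alter the prediction of a deep classifier (Engstrom et al., 2019; Hendrycks & Dietterich, 2019). Such a change has only a few parameters, while an image has many pixels. One would therefore hope to defend against it at a cost governed by the parameters alone.

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) fulfils this hope when composing two transformations adds their parameters, because noise on the parameter absorbs the attack (Fischer et al., 2020; Li et al., 2021). Many transformations, however, are *non-resolvable*: applying one twice gives a map outside the family. For these, Hao et al. (2022) proposed GSmooth, which fits a surrogate network and hides the non-resolvable residual with noise in augmented dimensions.

Their approach raises a basic question. Isotropic noise of total size one in $\mathbb R^n$ hides only a displacement of size $n^{-1/2}$. How small can the residual of a general transformation be made, and how much of this dependence on $n$ is unavoidable?

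In this paper, we determine the answer as a function of smoothness. We introduce **lifted randomized smoothing (LSmooth)**. Its basic form calls the transformation a bounded number of times, needs no surrogate, and certifies radius $n^{-1/(2s)}$. Taylor's theorem suggests that $s$ derivatives can give no more. In fact, repeated correction of the residual replaces $s$ by about $s\log_q s$, and we prove that no scheme does better, including the leading constant and the second-order term. For Lipschitz transformations the optimal radius is $n^{-1/2+o(1)}$ even with one parameter, so pixel noise already has the best exponent.

## 2 Related Work

### 2.1 Certified Defense against Semantic Transformations

Fischer et al. (2020), Li et al. (2021) and Alfarra et al. (2022) smooth over transformation parameters. For rotation and scaling, the first two also bound interpolation errors and cover them with pixel noise. Hao et al. (2022) move the additional noise into a learned latent space. Korzh et al. (2023) treat general resolvable transformations and name non-resolvability as their main limitation. Niazi et al. (2026) study manifold smoothing for semantic perturbations. To our knowledge, the optimal dependence on $n$ for $C^s$ transformations has not been determined.

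### 2.2 Limits of Randomized Smoothing and Related Techniques

Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) prove dimension-dependent limits for $\ell_p$ attacks, and Súkeník et al. (2022) do so for input-dependent Gaussian noise. Their adversaries have $n$ degrees of freedom. Ours may have one, and our defender may use any Markov kernel.

Our proofs adapt several classical ideas. Lifting to a free nilpotent group is due to Rothschild & Stein (1976). The correction step is a Newton-type iteration in the spirit of Moser (1961), and uses barycentric spanners (Awerbuch & Kleinberg, 2004). The hard transformation is modeled on lamplighter groups, whose almost invariant sets are very large (Erschler, 2003), and its analysis follows the spectral viewpoint of Kesten (1959). The limit for surrogates uses the obstruction to embedding expanders in Euclidean space (Linial et al., 1995).

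## 3 Proposed Method

### 3.1 Problem Formulation

Images lie in $\mathbb R^n$ with the Euclidean norm; one may think of them as scaled to have norm of order one. For a map $v$, let $\|\nabla^jv\|$ be the supremum of the operator norm of its $j$-th derivative. The class $\mathcal T(n,m,s)$ consists of the $C^s$ maps $\tau(\xi,x)\in\mathbb R^n$, defined for $\xi$ in the unit ball of $\mathbb R^m$ and $x\in\mathbb R^n$, such that

$$\tau(0,x)=x,\qquad \|\nabla^j(\tau-x)\|\le1\quad(1\le j\le s).$$

Derivatives are taken jointly in $(\xi,x)$. We write $\tau_\xi=\tau(\xi,\cdot)$.

A *smoothing scheme* is a Markov kernel $x\mapsto\mu_x$ on $\mathbb R^n$, which may depend on $\tau$. Fix $\Delta>0$. The scheme is *admissible* if its distortion is at most $\Delta$:

$$\mathbb E_{Z\sim\mu_x}\|Z-x\|^2\le\Delta^2\quad\text{for all }x.$$

If $f:\mathbb R^n\to[0,1]$ is the score that a base classifier gives to a class, the smoothed score is $G(x)=\mathbb E_{Z\sim\mu_x}f(Z)$. Fix a confidence $p\in(1/2,1)$. The scheme *certifies radius* $R$ if, for every measurable $f$ and every $x$,

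$$G(x)\ge p\quad\Longrightarrow\quad G(\tau(\xi,x))>1/2\ \text{ for all }\|\xi\|\le R.$$

This is the usual certificate based on the class probability at the input. It does not cover procedures that evaluate $G$ on a grid of attacks.

Let $R_n=R_n(m,s)$ be the infimum, over $\tau\in\mathcal T(n,m,s)$, of the supremum of the radii $R\le1$ certified by admissible schemes.

Constants $c,C>0$ may depend on $m,s,p,\Delta$ and on the numbers $k,d$ below, but never on $n$ or $\tau$. *Absolute* constants depend on nothing. All statements are for sufficiently large $n$.

### 3.2 Certified Bound from Lifting

The basic LSmooth scheme takes a random affine combination of repeatedly transformed copies of the input, then adds pixel noise:

$$Z=\sum_i a_i\;\tau_{r\theta_{i,1}}\circ\cdots\circ\tau_{r\theta_{i,L_i}}(x)+\mathcal N\Big(0,\frac{\Delta^2}{4n}I\Big),\qquad\sum_i a_i=1.\tag{1}$$

**Theorem 1 (Certified bound from lifting,** proof in Appendix A.2**).** *There are finitely many vectors $\theta_{i,j}$ and a law for $(a_i)$, depending only on $m,s,p$, with the following property. For $r=c\,n^{-1/(2s)}$ and every $\tau\in\mathcal T(n,m,s)$, scheme (1) is admissible and certifies radius $r$.*

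**Remark.** For $s=2$, the sum in (1) can be taken to be $x+\sum_{i=1}^m a_i(\tau(re_i,x)-x)$, with independent $a_i$ uniform on a long interval. So $m$ calls per sample improve $n^{-1/2}$ to $n^{-1/4}$.

### 3.3 Optimal Certified Bound for General Transformations

The optimal rate is governed by the number of directions that compositions create. Take a symbol $X_\alpha$ of weight $|\alpha|$ for each nonzero multi-index $\alpha\in\mathbb N^m$. Let $d_k$ be the dimension of the part of weight at most $k$ in the free Lie algebra on these symbols. Then $d_1=m$, and Lemma 1 shows that $d_k$ has order $q^k/k$, where

$$q=(1-2^{-1/m})^{-1}\ge m+1.$$

**Theorem 2 (Certified bound with residual correction,** proof in Appendix A.3**).** *There is an absolute constant $c_0>0$ such that, for every real $k>1$ with $q^{k+2}\le c_0sk^2$,*

$$R_n\ge c\,n^{-\frac1{2(1+(s-1)k)}}.$$

**Theorem 3 (Limit for every smoothing scheme,** proof in Appendix A.4**).** *Let $k,d$ be positive integers with $d>2s$, and suppose that $d=d_k$ or $k=s$. Then*

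$$R_n\le C\,n^{-\frac1k\left(\frac1{2s}-\frac1d\right)}.$$

*This remains true if the scheme only has to work on a ball whose radius is a sufficiently large constant.*

Theorem 3 holds at every fixed confidence $p<1$, however close to one. Optimizing $k$ gives our main result.

**Theorem 4 (Optimal exponent,** proof in Appendix A.5**).** *Let $k^*=\log_q s+2\log_q(1+\log_q s)$. There is an absolute constant $C_0$ such that, for all $m,s\ge1$,*

$$c\,n^{-\frac1{2s\max\{1,\,k^*-C_0\}}}\ \le\ R_n\ \le\ C\,n^{-\frac1{2s(k^*+11)}}.$$

*Moreover, $R_n(m,1)=n^{-1/2+o(1)}$ for every $m$, and $c\,n^{-1/(2s)}\le R_n\le C\,n^{-1/(2s)+1/m}$ whenever $m>2s$.*

The exponent is therefore known within an absolute factor for all $m$ and $s$. It is exact for $s=1$, and asymptotically exact when either of $s,m$ grows with the other fixed. For one parameter it is $(1+o(1))/(2s\log_2s)$ as $s\to\infty$.

## 4 Proof Sketch and Theoretical Analysis

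### 4.1 Proof Sketch of Theorem 4

Let $r$ be the attack radius. Up to an error $r^s$, compositions of $\tau$ multiply like elements of a nilpotent group whose dimension does not depend on $n$. Noise spread over a large box in this group absorbs the attack. Pixel noise hides the remaining error when $r^s\lesssim n^{-1/2}$, which gives Theorem 1.

The residual is itself a $C^s$ function of the noise parameters. On cells that move the image by $r^k$, it is a polynomial up to an error of about $r^{sk}$. There are roughly $r^{-d_k}$ cells, so to this accuracy all residuals lie in a space of about that dimension. We absorb them with further noise in this space, increasing $k$ in stages. The additional noise stays small as long as $d_k\lesssim sk$.

Once $d_k\gtrsim sk$, the same count favors the adversary. We reserve $d_k$ coordinates for a copy of the group, divide it into cells, and let each cell push a different one of the remaining coordinates. A certifying scheme would yield a ball that a random walk of attacks leaves slowly. But the walk keeps reaching new cells and moving new coordinates, so it escapes.

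The two arguments meet at $q^k/k\approx sk$, that is, at $k=k^*+O(1)$.

### 4.2 Theoretical Insights

The noise directions in (1) move with the image. The certificate of GSmooth instead compares the motion of a latent code with one fixed matrix. It uses

$$Z=H(F_1(\theta)+F_2(x)+\theta'),\qquad F_1(\theta)=A_1\theta+b_1,\qquad \theta'\sim\mathcal N(0,\sigma_2^2I),$$

with independent parameter noise $\theta$. For an exact surrogate, the radius in Corollary 1 of Hao et al. (2022) is inversely proportional to a coefficient

$$M^*\ \ge\ M_0(x):=\sigma_2^{-1}\big\|\partial_\xi F_2(\tau(\xi,x))|_{\xi=0}-A_1\big\|.$$

**Proposition 1 (Limit of additive surrogates,** proof in Appendix A.6**).** *There is an absolute constant $m_0$ such that, for all $s$ and $m\ge m_0$, some $\tau\in\mathcal T(n,m,s)$ acts by orthogonal matrices on the unit ball and has the following property. For any latent dimension, $C^1$ encoder $F_2$ and measurable decoder $H$, if $Z$ has distortion at most $1/2$ on the unit sphere, then $\max_{\|x\|=1}M_0(x)\ge c\sqrt n$.*

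This concerns the certificate, rather than the true robustness of the GSmooth classifier. At fixed confidence, Theorem 1 improves its worst-case radius by a power of $n$ for every $s\ge2$.

### 4.3 Error Analysis for Approximate Transformations

A scheme may be built for a surrogate and then used against the real transformation.

**Theorem 5 (Error threshold,** proof in Appendix A.7**).**

1. *The schemes of Theorems 1 and 2 certify the same radii against every map $\bar\tau$ with $\sup\|\bar\tau-\tau\|\le c\,n^{-1/2}$.*
2. *There are $\tau,\bar\tau\in\mathcal T(n,m,s)$ with $\sup\|\bar\tau-\tau\|\le Cn^{-1/2}$ such that an admissible scheme certifies radius $c$ against $\tau$, while none certifies more than $Cn^{-1/(2s(k^*+11))}$ against $\bar\tau$.*

Hao et al. (2022) bound the loss from a surrogate error $\varepsilon$ by a factor $1-A\varepsilon$. For any admissible scheme with a constant radius against the surrogate in part 2, such a bound requires $A\ge c\sqrt n$.

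## 5 Conclusion

We determined how the cost of smoothing against a general semantic transformation depends on the image dimension. With $s$ derivatives and a fixed number of parameters, the optimal exponent is asymptotic to $1/(2s\log_qs)$.

The results are asymptotic and worst-case, and particular transformations may be easier. We do not determine the exact exponent for fixed $s\ge2$. Scheme (1) is explicit, although its constants grow quickly with $s$. We make no efficiency claim for the scheme of Theorem 2.

## A Proofs of Theorems

### A.1 Preliminaries

**Calculus.** Write $\|v\|_0=\sup\|v(x)\|$ and $\|v\|_{C^j}=\max_{0\le i\le j}\|\nabla^iv\|$. We use three standard facts, whose constants do not depend on the dimension.

- **(F1)** $\|\nabla^jv\|\le C\|v\|_0^{1-j/s}\|\nabla^sv\|^{j/s}$. This is the Landau–Kolmogorov inequality along lines, followed by polarization.
- **(F2)** Bounds on derivatives of orders $1,\dots,s$, taken jointly in $x$ and any parameters, pass to compositions of bounded length. They also pass to the inverse of a map whose $x$-derivative is within $1/2$ of $I$. If $\Phi$ has such bounds, then $\|v\circ\Phi\|_{C^s}\le C\|v\|_{C^s}$.
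- **(F3)** If $\|v_i\|_{C^s}\le1/2$, a composition of boundedly many maps $(\mathrm{id}+v_i)^{\pm1}$ is within $C\max_i\|v_i\|_{C^s}$ of $\mathrm{id}$ in $C^s$.

The last two follow from the chain rule and the identity $(\mathrm{id}+v)^{-1}=\mathrm{id}-v\circ(\mathrm{id}+v)^{-1}$.

**The group.** Let $\mathcal A_k$ be the free unital associative algebra on the $X_\alpha$, modulo terms of weight greater than $k$. Let $\mathfrak g_k$ be the Lie subalgebra generated by the $X_\alpha$, which has dimension $d_k$.

We identify the nilpotent group $\mathbb G_k=\exp\mathfrak g_k$ with $\mathbb R^{d_k}$, using the logarithm and a homogeneous basis that begins with $X_{e_1},\dots,X_{e_m}$. Lebesgue measure is invariant under left and right multiplication. The dilation $\delta_r$, which multiplies terms of weight $j$ by $r^j$, is an automorphism. Set

$$g(\theta)=\exp\Big(\sum_{1\le|\alpha|\le k}\theta^\alpha X_\alpha\Big)\in\mathbb G_k,\qquad\text{so that }\ \delta_rg(\theta)=g(r\theta).\tag{2}$$

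**Lemma 1.** *We have $q^k/(2k)\le d_k\le8q^k/k$ and $\sum_{i\le k}d_i\le32q^k/k$.*

*Proof.* There are $b_i=\binom{m+i-1}{i}$ symbols of weight $i$. Since $\sum_{i\ge1}b_iz^i=(1-z)^{-m}-1$, the numbers $f_i=b_iq^{-i}$ form a probability distribution. The inequality $(1+1/m)^m\ge2$ gives $q\ge m+1$, so $f_{i+1}/f_i=(m+i)/((i+1)q)\le1/2$. Hence the tails $F_i=\sum_{l\ge i}f_l$ satisfy $F_i\le2f_i$.

Let $U_j$ be $q^{-j}$ times the number of monomials of weight $j$. This is the probability that a walk from $0$ with step law $(f_i)$ visits $j$. Let $l_j=d_j-d_{j-1}$, with $d_0=0$. The Poincaré–Birkhoff–Witt theorem (Reutenauer, 1993) gives $\prod_j(1-z^j)^{-l_j}=(1-\sum_ib_iz^i)^{-1}$. Taking logarithmic derivatives,

$$\sum_{i\mid j}i\,l_i=q^j\sum_{i=1}^j i f_iU_{j-i}.$$

The last sum is at most $\sum_iif_i=\sum_iF_i\le2$. It is at least $\frac12\sum_{i=1}^jF_iU_{j-i}=\frac12$, by conditioning on the last point visited below $j$. Thus $kd_k\ge q^k/2$ and $l_j\le2q^j/j$.

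Both upper bounds now follow from $\sum_{j\le k}q^j/j\le(q^k/k)\sum_{i\ge0}(i+1)2^{-i}=4q^k/k$. ∎

**From matchings to certificates.** Put $\epsilon=(p-1/2)/4$. For small $r>0$, rescale the transformation as

$$T_\theta(x)=\tau(r\theta,rx)/r.$$

Constants do not depend on $r$. A *matching with loss $\epsilon$* on a box $\Omega$ is a measurable volume-preserving injection $\omega\mapsto\omega'$ into $\Omega$, defined on a subset of relative volume at least $1-\epsilon$.

**Lemma 2.** *Suppose that for every small $r$ there are maps $\Gamma_\omega:\mathbb R^n\to\mathbb R^n$, continuously parametrized by a box $\Omega$, with $\|\Gamma_\omega-\mathrm{id}\|_{C^1}\le C$. Suppose that for each $\|\theta\|\le1$ there is a matching with loss $\epsilon$ such that*

$$\|\Gamma_\omega\circ T_\theta-\Gamma_{\omega'}\|_0\le Cr^{\gamma-1}.$$

*Take $r=c\,n^{-1/(2\gamma)}$, $\omega$ uniform on $\Omega$, and $Z=r\Gamma_\omega(x/r)+\mathcal N(0,\Delta^2I/(4n))$. This scheme is admissible and certifies radius $r$. For $\|\xi\|\le r$ it satisfies*

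$$\mathrm{TV}(\mu_x,\mu_{\tau(\xi,x)})\le2\epsilon,\qquad \mathrm{TV}(\mu_x,\mu_{x'})\le C\sqrt n\,\|x-x'\|.\tag{3}$$

*Proof.* The distortion is at most $Cr+\Delta/2\le\Delta$. Two Gaussians with covariance $\sigma^2I$ and means at distance $t$ have total variation distance at most $t/\sigma$. This gives the second bound in (3).

Pairing mixture components through the matching bounds the first distance by $\epsilon+Cr^\gamma\sqrt n\le2\epsilon$. Finally, $p-2\epsilon>1/2$. ∎

### A.2 The Proof of Theorem 1

For $s=1$, apply Lemma 2 with $\Gamma_\omega=\mathrm{id}$ and $\gamma=1$. Now let $s\ge2$, work in $\mathcal A=\mathcal A_{s-1}$ with a fixed norm $|\cdot|$, and put $\varrho=r^{s-1}$.

A *word* is a finite, possibly empty, sequence $w=(\theta_1,\dots,\theta_L)$ in the unit ball. Define

$$[w]=g(\theta_L)\cdots g(\theta_1),\qquad T_w=T_{\theta_1}\circ\cdots\circ T_{\theta_L}.$$

The span of the elements $[w]$ is a subalgebra. It contains every $\log g(\theta)$, hence every $X_\alpha$, so it equals $\mathcal A$. Fix a basis $([w_i])_i$ and define the linear map

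$$\Lambda\Big(\sum_ia_i[w_i]\Big)=\sum_ia_iT_{w_i}.$$

**Lemma 3.** *Let $a\in\mathcal A$ be homogeneous of weight $j\ge1$, let $y$ range over a fixed bounded subset of $\mathbb G_{s-1}$, and let $\|\theta\|\le1$. Then:*

1. $\|\Lambda(a)\|_{C^s}\le C|a|r^{j-1}$.
2. $\|\Lambda(y)-\mathrm{id}\|_{C^s}\le C$ *and* $\|\nabla\Lambda(y)-I\|\le Cr$.
3. $\|\Lambda(y)\circ T_\theta-\Lambda(g(\theta)y)\|_{C^s}\le C\varrho$.

*Proof.* We first claim that there is a linear map $\mathcal P_x:\mathcal A\to\mathbb R^n$ with the following property. For $j<s$, the $j$-th Taylor coefficient at $0$ of

$$t\mapsto\tau_{t\theta_1}\circ\cdots\circ\tau_{t\theta_L}(x)\tag{4}$$

is $\mathcal P_x([w]_j)$, where the subscript denotes the part of weight $j$.

These coefficients depend only on the Taylor polynomial of $\tau$ at $(0,x)$, so for this claim we may assume that $\tau$ is smooth. The operator $F\mapsto F\circ\tau_\xi$ has a formal power series in $\xi$ with constant term the identity. Write it as $\exp(\sum_\alpha\xi^\alpha V_\alpha)$. Multiplying these series proves the claim, with

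$$\mathcal P_x(X_{\alpha_1}\cdots X_{\alpha_i})=(V_{\alpha_1}\cdots V_{\alpha_i}\mathrm{id})(x).$$

For words of bounded length, the derivatives of (4) of orders $1,\dots,s$ are bounded. Applying this to the basis words gives $\|\mathcal P_x(a_j)\|\le C|a|$ for all $a\in\mathcal A$ and $j\ge1$. Define $\Theta(a)(x)=\sum_{j=0}^{s-1}r^{j-1}\mathcal P_{rx}(a_j)$. Taylor's theorem and linearity give

$$\|T_w-\Theta([w])\|_0\le C\varrho,\qquad\|\Lambda(a)-\Theta(a)\|_0\le C|a|\varrho.\tag{5}$$

Rescaling also gives $\|\nabla^sT_w\|\le C\varrho$. Part 1 follows from these bounds and (F1).

Write $y=\sum_iy_i[w_i]$. Comparing constant terms shows that $\sum_iy_i=1$, so $\Lambda(y)-\mathrm{id}=\sum_iy_i(T_{w_i}-\mathrm{id})$. Since $\|\nabla_x\tau(\xi,x)-I\|\le\|\xi\|$, part 2 follows.

The difference in part 3 equals $\sum_iy_i\big(T_{(w_i,\theta)}-\Lambda([(w_i,\theta)])\big)$. Its supremum is $O(\varrho)$ by (5), and its $s$-th derivative is $O(\varrho)$. Apply (F1). ∎

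Let $\Omega_0=\delta_A([-1,1]^{d_{s-1}})$. We have $g(\theta)\delta_A(y)=\delta_A(g(\theta/A)y)$, and $g(\theta/A)$ tends uniformly to the identity as $A\to\infty$. Hence $y\mapsto y'=g(\theta)y$ is a matching on $\Omega_0$ with arbitrarily small loss when the constant $A$ is large.

Apply Lemma 2 with $\Gamma_y=\Lambda(y)$ and $\gamma=s$. The resulting scheme has the form (1). ∎

### A.3 The Proof of Theorem 2

**Step 1: the schedule.** Set $\kappa_0=1$ and $\kappa_j=k(2/3)^{J-j}$ for $1\le j\le J$, where $J$ is chosen so that $1<\kappa_1\le3/2$. Define

$$\nu_0=0,\qquad\nu_j=96\,q^{\kappa_j+2}/\kappa_j+4\kappa_j\nu_{j-1}.$$

The numbers $x_j=\nu_j\kappa_jq^{-\kappa_j-2}$ satisfy $x_1=96$ and $x_j\le96+6\kappa_j2^{-\kappa_j/3}x_{j-1}$ for $j\ge2$. The multiplier is always at most $10$. It is at most $1/2$ when $\kappa_j\ge25$, which fails for at most eight indices. So the $x_j$ are bounded by an absolute constant.

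If $c_0$ is small enough, the hypothesis $q^{k+2}\le c_0sk^2$ therefore gives $\nu_J\le(s-1)k/12$. It also gives $s\ge2k+3$, because $(2k+3)k^22^{-k}$ is bounded. Since $\nu_j\ge4\kappa_j\nu_{j-1}$, we obtain

$$\sum_{j<J}\nu_j\le\frac{s-1}{36},\qquad\nu_j\le\frac{(s-1)\kappa_{j-1}}8\quad(1\le j\le J).\tag{6}$$

**Step 2: the inductive statement.** Choose $A\ge(J+1)/\epsilon$ so large that the matching on $\Omega_0$ has loss at most $\epsilon/(J+1)$. At stage $j$ we choose $D_j\le Cr^{-\nu_j}$ vector fields $W_{j,l}$ and set

$$v_j=\sum_{l=1}^{D_j}t_{j,l}W_{j,l},\qquad t_j\in[-AD_j,AD_j]^{D_j},$$

$$\Gamma^j_\omega=(\mathrm{id}+v_j)\circ\cdots\circ(\mathrm{id}+v_1)\circ\Lambda(y),\qquad\omega=(y,t_1,\dots,t_j).$$

We maintain two properties.

- **(I$_j$)** For each $\|\theta\|\le1$ there is a matching with loss $(j+1)\epsilon/(J+1)$ such that $\|\Gamma^j_\omega\circ T_\theta-\Gamma^j_{\omega'}\|_0\le C\varrho^{\kappa_j}$.
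- **(II$_j$)** If $j<J$, the fields $v_1,\dots,v_j$ and the *residuals* $h=\Gamma^j_\omega\circ T_\theta\circ(\Gamma^j_{\omega'})^{-1}-\mathrm{id}$ of matched pairs have $C^s$ norm at most $C\varrho(D_1\cdots D_j)^2$.

By (6), the bound in (II$_j$) is at most $C\varrho^{1/2}$. In particular, the inverses exist. Lemma 3 and (F2) give both properties for $j=0$. Assume them for $j-1$, where $1\le j\le J$.

**Step 3: the residuals lie near a small subspace.** Put $\kappa=\kappa_j+1$, so that $\kappa\le\min\{2\kappa_j,(s-1)/2\}$. We claim that all residuals $h$ of stage $j-1$ have approximants $\hat h$ in one linear space of dimension at most $Cr^{-\nu_j}$, with

$$\|h-\hat h\|_{C^1}\le C\varrho^{\kappa}.\tag{7}$$

Consider $\Psi=\Gamma^{j-1}_\omega\circ T_\theta\circ(\Gamma^{j-1}_{\omega'})^{-1}-\mathrm{id}$ for all pairs $\omega,\omega'$, matched or not. It is a function of $z=(y,y',\theta)\in\Omega_0^2\times[-1,1]^m$ and of the vector $t$ of all remaining parameters.

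Give the coordinates of $\theta$ weight one. Partition the range of $z$ into boxes with side at most $r^{(\kappa+1-w)_+}$ in each coordinate of weight $w$. By Lemma 1, the number of boxes needed is at most

$$Cr^{-3\sum_{i\le\lceil\kappa\rceil}d_i}\le Cr^{-96q^{\kappa_j+2}/\kappa_j}.\tag{8}$$

Fix a box with corner $z_0$, a point $z$ in it, and $t$. Evaluate $\Psi$ at the parameters

$$\big(z_0+u_1r^{-\kappa}(z-z_0),\ u_2\varrho^{-1/2}t\big),\qquad0\le u_1\le r^\kappa,\quad0\le u_2\le\varrho^{1/2}.$$

We check that each factor has bounded derivatives of orders $1,\dots,s$ in $(u_1,u_2,x)$. For $T_\theta$ this follows from the definition of $\mathcal T$. For the factors $\mathrm{id}+v_i$ it follows from (II$_{j-1}$).

For $\Lambda(y)$, note that $\log y$ is bounded and affine in $u_1$, and the weight-$w$ part of its velocity is $O(r^{1-w})$. Expanding the exponential, the weight-$w$ part of $\partial_{u_1}^iy$ is $O(r^{1-w})$ for every $i\ge1$. Lemma 3(1) then gives $\|\Lambda(\partial_{u_1}^iy)\|_{C^s}\le C$. The same argument applies to $y'$.

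By (F2), $\Psi$ has bounded derivatives up to order $s$. Expand $\Psi$ and $\nabla_x\Psi$ in $(u_1,u_2)$ at zero to total degree $s-2$, and evaluate at $(r^\kappa,\varrho^{1/2})$. The remainder is at most

$$C(r^\kappa+\varrho^{1/2})^{s-1}\le C\varrho^\kappa.$$

Discard the terms of degree at least $2\kappa$ in $u_2$, which are also $O(\varrho^\kappa)$ in $C^1$.

What remains is a truncated Taylor polynomial of $\Psi$ at $(z_0,0)$, and we take it as $\hat h$. It has bounded degree in the boundedly many coordinates of $z$, and degree less than $2\kappa$ in $t$. Its coefficients are vector fields that depend only on the box. Their number is at most

$$C(1+D_1+\cdots+D_{j-1})^{2\kappa}\le Cr^{-4\kappa_j\nu_{j-1}}.$$

Multiplying by (8) proves the claim.

**Step 4: choosing the noise directions.** The approximants of matched pairs, over all $\|\theta\|\le1$, form a bounded set. Let $D_j$ be the dimension of its span. (If the span is zero, use one zero field and $D_j=1$.)

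Choose approximants $\hat h_1,\dots,\hat h_{D_j}$ whose determinant in this span is, in absolute value, at least half the supremum. By Cramer's rule, every approximant can be written as $\hat h=\sum_lc_l\hat h_l$ with $|c_l|\le2$. The $c_l$ are measurable in the parameters, since $\hat h$ is piecewise polynomial in them.

If $j<J$, take $W_{j,l}=h_l$, the residual that $\hat h_l$ approximates. If $j=J$, take $W_{j,l}=\hat h_l$. In both cases,

$$e:=h-\sum_lc_lW_{j,l}\quad\text{satisfies}\quad\|e\|_0\le C\varrho^{\kappa_j}.$$

For $j=J$ this follows directly from (7). For $j<J$ we lose a factor $1+2D_j\le C/\varrho$, which (7) allows.

By (F1) and $s\ge4$, every residual has $\|h\|_{C^1}\le C\varrho^{3\kappa_{j-1}/4}$. By (7), so does every approximant. Also $D_j^2\le C\varrho^{-\kappa_{j-1}/4}$ by (6). Consequently

$$\|v_j\|_{C^1}\le C\varrho^{\kappa_{j-1}/2}.\tag{9}$$

**Step 5: absorbing the residual.** Extend the matching by $t_j'=t_j+(c_l)_l$. The extension is injective and preserves volume, because the shift depends only on earlier parameters. The fraction of $t_j$ shifted out of the box is at most $1/A$.

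Let $v_j'$ correspond to $t_j'$. Then

$$(\mathrm{id}+v_j)\circ(\mathrm{id}+h)-(\mathrm{id}+v_j')=e+\big(v_j\circ(\mathrm{id}+h)-v_j\big).$$

By (9), the right side has supremum at most $C\varrho^{\kappa_j}+C\varrho^{3\kappa_{j-1}/2}\le C\varrho^{\kappa_j}$. Precomposing with $\Gamma^{j-1}_{\omega'}$ proves (I$_j$).

If $j<J$, then $\|v_j\|_{C^s}\le AD_j^2\max_l\|h_l\|_{C^s}$. The new residual is $(\mathrm{id}+v_j)\circ(\mathrm{id}+h)\circ(\mathrm{id}+v_j')^{-1}-\mathrm{id}$, so (F3) proves (II$_j$). This completes the induction.

By (9) and Lemma 3, $\|\Gamma^J_\omega-\mathrm{id}\|_{C^1}\le C$. Lemma 2 with $\gamma=1+(s-1)k$ finishes the proof. ∎

### A.4 The Proof of Theorem 3

We use a group $\mathbb G=\mathbb R^d$, a map $g$ and dilations $\delta_r$, chosen according to the case.

- If $d=d_k$, take $\mathbb G_k$ and the map (2).
- Otherwise $k=s$. Take the additive group, $g(\theta)=(\sin\theta_1,\sin2\theta_1,\dots,\sin d\theta_1)$ and $\delta_r=r^sI$.

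Throughout, $\theta$ is uniform on $[1/2,1]^m$. Both cases have the following properties.

- The dilation $\delta_r$ multiplies each coordinate by a number in $[r^k,r]$.
- The map $\xi\mapsto\delta_rg(\xi/r)$ vanishes at zero and has $C^s$ norm at most $C$ on the unit ball.
- The first coordinate is a homomorphism $\mathbb G\to\mathbb R$, and its value at $g(\theta)$ has a bounded density.
- No nonzero linear functional on $\mathbb G/[\mathbb G,\mathbb G]$ is constant on the values $g(\theta)$.

**Step 1: a fixed product has a density.** Let $\Sigma=\{g(\theta')^{-1}g(\theta):\theta,\theta'\in[1/2,1]^m\}$, which is symmetric. By the last property, the derivatives of $g$ span the abelianization. So the image there of the subgroup $\bigcup_L\Sigma^L$ has nonempty interior, and is the whole abelianization. A subgroup of a nilpotent group with this property is the whole group. Hence some $\Sigma^L$ has positive volume.

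By Sard's theorem, the corresponding product map has a regular point. By analyticity, almost every point is regular. Thus the product $Y$ of $L$ independent copies of $g(\theta')^{-1}g(\theta)$ has a compactly supported, absolutely continuous law. Neither $L$ nor this law depends on $n$.

**Step 2: the transformation.** Let $Q=\lfloor(n-d)^{1/d}\rfloor$ and $N=Q^d$. We may assume $n=d+N$: any further coordinates are fixed by $\tau$, set to zero in the input, and ignored by the classifier. Put

$$\lambda=r^k,\qquad\ell=\lambda/Q,\qquad a=b\,\ell^s.$$

Here $b$ is a small constant. We define $r$ by $a\sqrt N=C_2$, where $C_2$ is a large constant chosen last. Then $r$ has order $n^{-\frac1k(\frac1{2s}-\frac1d)}$ and tends to zero.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $[-1,1]^d$ and equal to one on $[-1/2,1/2]^d$. Define $W:\mathbb R^d\to\mathbb R^N$ by

$$W_i(y)=\sum_{v\in\mathbb Z^d,\ v\equiv i\ (\mathrm{mod}\ Q)}\phi(y/\ell-v),\qquad i\in(\mathbb Z/Q\mathbb Z)^d.$$

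At each point, some coordinate of $W$ equals one and at most $3^d$ are nonzero. Also $\|\nabla^jW\|\le C\ell^{-j}$.

Let $\chi$ be smooth, compactly supported and equal to one on $[0,1]^d$. With $\cdot$ denoting the group product, set

$$\tau(\xi,(y,z))=\Big(y+\chi(y)\big(\delta_rg(b\xi/r)\cdot y-y\big),\ \ z+a\sin(b\xi_1/r)\,W(y)\Big).\tag{10}$$

Since $\ell\le r$, all derivatives of $\tau-x$ up to order $s$ are $O(b)$. So $\tau\in\mathcal T(n,m,s)$ when $b$ is small.

For $y\in[0,1]^d$, the attack $\xi=r\theta/b$ agrees with the volume-preserving bijection

$$S_\theta(y,z)=\big(\delta_rg(\theta)\cdot y,\ z+a\sin(\theta_1)W(y)\big).$$

Let $\Omega=[0,1]^d\times[0,10\cdot3^da]^N$, which lies in a ball of constant radius. For $x$ uniform on $\Omega$, we have $\Pr(S_\theta x\notin\Omega)\le O(r)+1/10\le1/3$.

Suppose, for a contradiction, that an admissible scheme certifies radius $\sqrt m\,r/b$.

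**Step 3: the scheme traps a random walk.** Put $\eta=1-p$. For $x\in\Omega$, the overlap $1-\mathrm{TV}(\mu_x,\mu_{S_\theta x})$ is at least $\eta$. Otherwise some set would have probability greater than $p$ under the first measure and less than $1/2$ under the second.

Adding a little Gaussian noise does not decrease overlaps. We may thus assume that $\mu_x$ has a jointly measurable density $\mu(x,o)$ and distortion at most $2\Delta$. Set $\Delta'=2\Delta\sqrt{8/\eta}$, so that $\Pr(\|Z-x\|>\Delta')\le\eta/8$. Define

$$f_o(x)=\sqrt{\mu(x,o)}\;\mathbf 1\{x\in\Omega,\ \|x-o\|\le\Delta'\},\qquad Pf(x)=\mathbb E_\theta f(S_\theta x).$$

Using $\sqrt{uv}\ge\min(u,v)$, we obtain

$$\int\|f_o\|_2^2\,do\le|\Omega|,\qquad\int\langle f_o,Pf_o\rangle\,do\ge\frac23\cdot\frac{3\eta}4\,|\Omega|=\frac\eta2|\Omega|.$$

Hence there is a set $B$, the intersection of $\Omega$ with a ball of radius $\Delta'$, such that $P_B=\mathbf 1_BP\mathbf 1_B$ has $L^2$ operator norm at least $\eta/2$.

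For any integer $M\ge1$, the operator $(P_BP_B^*)^{M+1}$ is self-adjoint, preserves positivity, and has norm at least $(\eta/2)^{2M+2}$. By the Schur test, its norm is at most $\|(P_BP_B^*)^{M+1}\mathbf 1\|_\infty$.

Consider the walk $(y_i,z_i)$ that applies $S_{\theta^{(i)}}$ at odd times and $S_{\theta^{(i)}}^{-1}$ at even times, with independent parameters. We have shown that

$$\sup_{x\in B}\ \Pr\nolimits_x(\text{the walk stays in }B\text{ for }2M+2\text{ steps})\ge(\eta/2)^{2M+2}.\tag{11}$$

**Step 4: the walk rarely reuses a coordinate.** Write $u_j=y_{2j}$ and $\zeta_j=\sin\theta_1^{(2j+1)}-\sin\theta_1^{(2j)}$. Then

$$z_{2M+1}-z_1=a\sum_{j=1}^M\zeta_jW(u_j).\tag{12}$$

Say that $u,u'$ *collide* if $u-u'\in\lambda\mathbb Z^d+[-2\ell,2\ell]^d$. If they do not collide, $W(u)$ and $W(u')$ have disjoint supports. Call $j$ *repeated* if $u_j$ collides with some $u_i$ with $1\le i<j$.

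Let $\mathcal F_j$ be generated by the first $2j$ parameters. For $L<j\le M$, let $E_j\in\mathcal F_j$ be the event that $j$ is repeated and $u_{j-L}\in[0,1]^d$. We claim that for every constant $\beta>0$ there is $c_2>0$, independent of $C_2$, such that for $M=\lfloor c_2N\rfloor$ and large $n$,

$$\Pr(E_j\mid\mathcal F_{j-L})\le\beta.\tag{13}$$

First consider the recent indices $j-L<i<j$. Given $\mathcal F_{j-1}$, the first coordinate of $u_j$ is a constant plus $r'\zeta$, where $r'\ge\lambda$ and $\zeta$ has bounded density and bounded support. A collision with a given $u_i$ therefore has probability at most $C\ell/\lambda=C/Q$. These indices contribute at most $CL/Q=o(1)$.

Next consider $i\le j-L$. The points that collide with one of these $u_i$ form a $\lambda\mathbb Z^d$-periodic set $\mathcal E$ of density at most $4^dM/N$. Given $\mathcal F_{j-L}$, the point $u_j$ has the law of $\delta_r(Y)\cdot u_{j-L}$.

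Let $\mathcal C$ be a fixed cube containing the support of $Y$. Cover $\delta_r\mathcal C$ by at most $C\det(\delta_r)/\lambda^d$ cubes of side $\lambda$. Right multiplication by $u_{j-L}\in[0,1]^d$ preserves volume and is $C$-Lipschitz on these cubes. So the image of each cube meets $\mathcal E$ in volume at most $C\lambda^dM/N$. Therefore

$$\big|\{v\in\mathcal C:\delta_r(v)\cdot u_{j-L}\in\mathcal E\}\big|\le CM/N\le Cc_2.$$

By absolute continuity, $Y$ lies in this set with probability at most $\beta/2$ when $c_2$ is small. This proves (13).

**Step 5: the walk escapes.** Put $\alpha=1/(4(2^d+1))$, and choose $\beta$ with $2\beta^{\alpha/L}<(\eta/2)^2$. Choose $\beta'>0$ with $\Pr(|\zeta_j|<\beta')\le\beta$. We bound two exceptional events.

First, suppose that the walk stays in $B$ and more than $\alpha M$ indices are repeated. Then at least $\alpha M/L-1$ of the events $E_j$ occur with indices in one residue class modulo $L$. By (13) and a union bound over sets of indices, this has probability at most $2^M\beta^{\alpha M/L-1}$.

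Second, the $\zeta_j$ are independent of one another. So the probability that more than $M/4$ of them satisfy $|\zeta_j|<\beta'$ is at most $2^M\beta^{M/4}$.

Now suppose that the walk stays in $B$ and neither event occurs. Points with non-repeated indices do not collide with each other, so each repeated point collides with at most $2^d$ of them. Thus at least $3M/4$ points collide with no other point. At least $M/2$ of these have $|\zeta_j|\ge\beta'$, and each contributes its own coordinate to (12). Hence

$$\|z_{2M+1}-z_1\|\ge a\beta'\sqrt{M/2}>2\Delta'$$

once $C_2$ is large enough. This is impossible inside $B$.

From every starting point, the probability of staying in $B$ is therefore at most $2^M\beta^{\alpha M/L-1}+2^M\beta^{M/4}$. For large $n$, this contradicts (11). Only images in a ball of constant radius were used. ∎

### A.5 The Proof of Theorem 4

Let $L=\log_qs$. Then $q^{k^*}=s(1+L)^2$ and $L\le k^*\le4L$.

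For the upper bound, take $k=\lceil k^*\rceil+9$. Then $k+1\le k^*+11\le11(1+L)$, and

$$q^k\ge512\,s(1+L)^2\ge4sk(k+1).$$

Lemma 1 gives $d_k\ge2s(k+1)$. The exponent in Theorem 3 is thus at least $1/(2s(k+1))\ge1/(2s(k^*+11))$.

For the lower bound, put $k=k^*-C'$ for a large absolute constant $C'$, and let $C_0=C'+1$. Theorem 1 gives the claim if $k\le2$. Otherwise,

$$q^{k+2}\le2^{2-C'}s(1+k+C')^2\le2^{2-C'}(C'+2)^2sk^2\le c_0sk^2.$$

Theorem 2 applies. Step 1 of its proof shows that $k\le s$, so $1+(s-1)k\ge s(k-1)=s(k^*-C_0)$.

For $s=1$, combine Theorem 1 with Theorem 3 for $k=1$ and arbitrarily large $d$. For $m>2s$, combine them with $k=1$ and $d=d_1=m$. ∎

### A.6 The Proof of Proposition 1

Kassabov (2007) proved that the alternating groups have generating sets $P_1,\dots,P_{m_0}$ of bounded size whose Cayley graphs are uniform expanders. Equivalently, there is an absolute constant $C$ such that every Euclidean-valued function $\varphi$ of a uniform even permutation $\Pi$ satisfies

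$$\mathbb E\|\varphi(\Pi)-\mathbb E\varphi(\Pi)\|^2\le C\max_i\mathbb E\|\varphi(P_i\Pi)-\varphi(\Pi)\|^2.\tag{14}$$

As a matrix in $SO(n)$, each $P_i$ equals $e^{B_i}$ for a skew-symmetric $B_i$ with $\|B_i\|\le\pi$. Let $\chi$ be a smooth, compactly supported function equal to one on $[0,1]$. For a small constant $b$, the map

$$\tau(\xi,x)=\exp\Big(b\,\chi(\|x\|^2)\sum_{i\le m_0}\xi_iB_i\Big)x$$

belongs to $\mathcal T(n,m,s)$.

Let $\beta=\sigma_2\max_{\|x\|=1}M_0(x)$. For a unit vector $x$, the derivative of $t\mapsto F_2(e^{tbB_i}x)$ is always within $\beta$ of $A_1e_i$. Since $F_2$ is bounded on the sphere, averaging over long times gives $\|A_1e_i\|\le\beta$. Integrating up to $t=1/b$ then gives

$$\|F_2(P_ix)-F_2(x)\|\le2\beta/b.$$

Let $X$ be uniform on the vectors in $\{\pm n^{-1/2}\}^n$ with $\lfloor n/2\rfloor$ positive entries. These form one orbit of the alternating group, so (14) bounds the total variance of $F_2(X)$ by $C\beta^2$. Data processing and the Gaussian channel bound give

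$$I(X;Z)\le I(X;F_2(X)+\theta')\le C\beta^2/\sigma_2^2.$$

On the other hand, $\mathbb E\|Z-X\|^2\le1/4$, so the signs of $Z$ are wrong in at most $n/4$ coordinates on average. With $h$ the binary entropy, Fano's inequality in each coordinate gives

$$I(X;Z)\ge n\ln2-\ln(n+1)-n\,h(1/4)\ge cn.$$

Thus $\beta/\sigma_2\ge c\sqrt n$. ∎

### A.7 The Proof of Theorem 5

For part 1, the two bounds in (3) give $\mathrm{TV}(\mu_x,\mu_{\bar\tau(\xi,x)})\le3\epsilon<p-1/2$ when the constant in the error bound is small.

For part 2, let $\bar\tau$ be the transformation (10), with $k=\lceil k^*\rceil+9$ and $d=d_k$. Let $\tau$ be the same map with $W$ replaced by zero. They differ by at most $3^{d/2}a\le Cn^{-1/2}$.

The map $\tau$ changes only the first $d$ coordinates, by at most $\|\xi\|$. Gaussian noise of variance $\Delta^2/d$ in each of these coordinates is admissible and certifies a constant radius. The bound for $\bar\tau$ was proved in Appendices A.4 and A.5. ∎
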